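# Universal Perfect Classification of High-Dimensional Data using Localized Energy Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers for high-dimension, low sample size (HDLSS) data are usually shown to classify perfectly under a separation condition suited to the method. We ask whether one classifier can succeed whenever success is possible. The benchmark is an oracle that has $m$ observations per class and knows both class distributions, up to the order of the features and a monotone transformation of each feature. For independent continuous features, we construct a tuning-free, polynomial-time classifier that needs only $m^{3/2}\operatorname{polylog}m$ observations to classify perfectly whenever the oracle does. The result is uniform in the dimension and assumes nothing about moments, smoothness, sparsity or separation. We also prove that no classifier can improve the exponent $3/2$.

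## 1 Introduction

When features greatly outnumber observations, a classifier can have vanishing error although it cannot estimate either class distribution. Following Hall et al. (2005), many sufficient conditions for this *perfect classification* have been found. Some concern average differences between marginals (Roy et al., 2022). Others require that the useful features be recoverable by screening (Mai and Zou, 2013; Cui et al., 2015; Roy et al., 2023). Matching impossibility results are known for Gaussian models with rare and weak features (Donoho and Jin, 2008; Jin, 2009; Ingster et al., 2009; Moryoussef and Kipnis, 2026). Each of these results fixes in advance the way in which the classes differ.

Ray Choudhury et al. (2023) built three tuning-free classifiers, $\delta_1,\delta_2,\delta_3$, from the data-adaptive energy distances between the marginals $F_k$ and $G_k$. For balanced classes these distances are
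$$\mathcal W_k=2\int(F_k-G_k)^2\,dH_k,\qquad H_k=\tfrac12(F_k+G_k).$$
Their guarantees need no moments, but they require $d^{-1}\sum_k\mathcal W_k$ to stay away from zero. This fails when only $o(d)$ marginals differ, and the authors asked for classifiers that avoid such assumptions.

In one dimension, their angular distance records only whether a point lies between two others. Their three classifiers therefore use only the ranks within each feature, and they treat all features alike. This suggests a strong form of their question. Can one classifier succeed whenever *any* rule with these two properties succeeds, even a rule designed for the true distributions?

### 1.1 Our contributions

For independent features the answer is yes, and we determine the cost in sample size up to logarithms.

* The best symmetric rank rule is minimax among all classifiers when the order and the measurement scales of the features are unknown (Theorem 2.1).
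* One explicit classifier with $m^{3/2}\operatorname{polylog}m$ observations is perfect whenever that rule is perfect with $m$ observations, in every dimension (Theorem 3.1).
* With $o(m^{3/2}/\log^5m)$ observations, every classifier is no better than a coin toss on some problem where that rule is perfect (Theorem 3.2).

The form of the comparison comes from Acharya et al. (2012). They classified sequences over an unordered discrete alphabet, and bounded the corresponding exponent between $7/6$ and $3/2$. Here there are arbitrarily many different pairs of continuous marginals, and the information lies in the order of the observations. Our main tool is a new inequality for the likelihood of the ranks (Lemma A.1).

Section 2 defines the oracle and the classifier. Section 3 states the main results. All proofs are in the Supplementary Material.

## 2 Methodology

We observe independent samples $\mathbf X_1,\dots,\mathbf X_N\sim\mathbf F$ and $\mathbf Y_1,\dots,\mathbf Y_N\sim\mathbf G$ in $\mathbb R^d$. A test point $\mathbf Z$ comes from either class with probability $1/2$. Classifiers may be randomized, and $\Delta_N(\delta)$ is the misclassification probability of $\delta$, averaged over the training data. We make one assumption.

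**A1.** *$\mathbf F=\prod_kF_k$ and $\mathbf G=\prod_kG_k$, and all the marginals are continuous.*

Put $D_k=(F_k-G_k)/2$, and regard $D_k$ and $H_k$ as measures. After the transformation $x\mapsto H_k(x)$, the two marginals have densities $1\pm h_k$ on $[0,1]$, where $|h_k|\le1$ and $\int h_k=0$. We call such a function a *contrast*.

### 2.1 The oracle

A *symmetric rank classifier* uses only the ranks of the training and test observations within each coordinate, and is invariant under permutations of the coordinates. Let $\Delta^*_m=\Delta_m^*(\mathbf F,\mathbf G)$ be the least error of such a classifier with $m$ observations per class. The minimizer may depend on $(\mathbf F,\mathbf G)$ in any way.

A *copy* of $(\mathbf F,\mathbf G)$ is a pair satisfying A1 that has the same contrasts, in any order. Reordering the features and rescaling them monotonically produces copies.

**Theorem 2.1.** *Under A1,*
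$$\Delta^*_m=\inf_\delta\ \sup_{\text{copies of }(\mathbf F,\mathbf G)}\Delta_m(\delta),$$
*where the infimum is over all classifiers.*

### 2.2 A classifier based on localized energy distances

The distance $\mathcal W_k$ is a multiple of the average of $D_k(I)^2$ over half-lines $I$. We use intervals of all lengths and positions instead, and let the data weigh them.

Let $N\ge2000$, $L=\log N$ and $\tau^2=L^2/N$. Split each sample into six parts of size $M=\lfloor N/6\rfloor$. Write $D_k^{(j)},H_k^{(j)}$ for the empirical versions of $D_k,H_k$ from part $j$. In parts 1 and 2, choose between $X_{ik}$ and $Y_{ik}$ by a fair coin, independently for all $(i,k)$. Each of these two parts then gives $M$ *pooled points* with law $H_k$ in coordinate $k$.

Below, $n$ and $K$ range over the powers of two up to $N^{2/3}$.

**Rank counts.** Let $r_{nk}(x)$ be the number of the first $n-1$ pooled points of part 1 that lie below $x$ in coordinate $k$. For $0\le t<n$, define
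$$\Phi_{n,t}(\mathbf z)=\sum_k\mathbf 1\{r_{nk}(z_k)=t\}.$$

**Local energy scores.** Keep each pooled point of part 2 independently with probability $K/M$. The kept points $\mathcal C_{Kk}$ cut coordinate $k$ into intervals. Write $I\sim\xi$ for the two intervals adjacent to $\xi$. For $0\le t<n$, define
$$\Psi_{n,K,t}(\mathbf z)=\sum_k\sum_{\xi\in\mathcal C_{Kk}}\mathbf 1\{r_{nk}(\xi)=t\}\sum_{I\sim\xi}D^{(5)}_k(I)\,\mathbf 1_I(z_k).$$

**Screened energy scores.** An interval $I$ is *$\theta$-significant* for a pair $(D,H)$ if $H(I)>0$ and $D(I)^2\ge\theta H(I)$. Let $\hat T_k$ be the largest number of disjoint $\tau^2/2$-significant intervals for part 3 in coordinate $k$. Let $\mathcal I_k$ be a largest family of disjoint $\tau^2/8$-significant intervals for part 4, with endpoints at sample points. For $1\le t\le\tau^{-2}$, define
$$\Theta_t(\mathbf z)=\sum_k\mathbf 1\{\hat T_k\ge t\}\sum_{I\in\mathcal I_k}\frac{D_k^{(5)}(I)}{H_k^{(4)}(I)}\,\mathbf 1_I(z_k).$$

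**A single-feature score.** Consider the rules that equal $+1$ when one chosen coordinate lies in a union of at most $N^{2/3}$ intervals, and $-1$ otherwise. Let $\Lambda$ be such a rule with least error on part 3, again with endpoints at sample points.

Among all affine combinations of these scores, let $\mathscr D$ minimize the hinge loss on part 6,
$$\sum_i\big(1-\mathscr D(\mathbf X_i)\big)_++\sum_i\big(1+\mathscr D(\mathbf Y_i)\big)_+ .$$
The classifier is
$$\delta_\star(\mathbf z)=\begin{cases}1&\text{if }\mathscr D(\mathbf z)>0,\\2&\text{otherwise.}\end{cases}$$

The interval families are found greedily, $\Lambda$ by dynamic programming, and $\mathscr D$ by linear programming. Thus $\delta_\star$ takes time polynomial in $N$ and $d$, and it has no input other than the data.

## 3 Asymptotics under the HDLSS Regime

### 3.1 Misclassification probability of $\delta_\star$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every $\varepsilon>0$ there are $\eta>0$ and $N_0$ such that, for all $N\ge N_0$, all $d$, all $(\mathbf F,\mathbf G)$ satisfying A1, and all $m\le N^{2/3}/(\log N)^{C_0}$,*
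$$\Delta^*_m\le\eta\quad\Longrightarrow\quad\Delta_N(\delta_\star)\le\varepsilon .$$

Consequently, along any sequence of such problems with $N\to\infty$, $\Delta^*_m\to0$ implies $\Delta_N(\delta_\star)\to0$. The dimension is unrestricted, so $N$ may grow arbitrarily slowly relative to $d$. The number of differing marginals is also unrestricted, and the useful features need not be individually detectable.

The theorem applies whenever $\delta_1$, $\delta_2$, $\delta_3$, or any symmetric rank-based screening method is perfect with $m$ observations. If the oracle is perfect with $m$ fixed, then $\delta_\star$ reaches error $\varepsilon$ with a sample size that depends only on $m$ and $\varepsilon$.

### 3.2 Comparison with all other classifiers

**Theorem 3.2.** *Let $m\to\infty$, $d=m^2$ and $N=o(m^{3/2}/\log^5m)$. For every sequence of classifiers $\delta$, there are pairs $(\mathbf F,\mathbf G)$ satisfying A1, with marginal densities between $1/2$ and $3/2$ on $[0,1]$, such that*
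$$\Delta^*_m\to0\qquad\text{and}\qquad\liminf\Delta_N(\delta)\ge\tfrac12 .$$

**Remark.** Informally, the exponent arises as follows. With $N$ observations one detects the intervals where $D_k(I)^2$ exceeds about $H_k(I)/N$. Once their effect is removed, the remaining contrast has a Hölder-$\frac12$ primitive with constant about $N^{-1/2}$. Such a contrast can still have large amplitude. However, ranks locate an observation only approximately, and Lemma A.1 shows that the ranks of $m$ observations then have chi-square divergence at most about $m^{3/2}/N$ from pure noise. The second part of that lemma controls what the oracle gains by pooling arbitrarily many such coordinates.

## 4 Concluding Remarks

For independent continuous features, not knowing how the classes differ raises the sample size for perfect classification from $m$ to $m^{3/2}$ in the worst case, up to logarithms. At that sample size, the four families of scores in Section 2.2 capture every way in which the oracle can be perfect.

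Independence is stronger than the weak dependence allowed by Ray Choudhury et al. (2023). We have not determined the power of the logarithm, or whether the oracle's error can be matched when it has a positive limit. The classifier has not been evaluated numerically.

---

# Supplementary Material

## A Mathematical details & Proofs

Ranks are almost surely unchanged by the transformations $H_k$, so we take $H_k$ to be Lebesgue measure on $[0,1]$. We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a factor $C(\log n)^C$ with $C$ absolute. A bar denotes an average over $k$.

For $h:[0,1]\to[-1,1]$, uniform order statistics $U_{(1)}<\dots<U_{(n)}$ and $y\in\{\pm1\}^n$, put
$$\mathcal L_n(h)(y)=\mathbb E\prod_{t=1}^n\big(1+y_th(U_{(t)})\big)=1+\sum_t\mu_t(h)y_t+\mathcal L_n^{\ge2}(h)(y).$$
Here $\mu_t(h)=\mathbb Eh(U_{(t)})$, and the last term collects the monomials of degree at least two. Norms of these functions are in $L^2$ of the uniform measure on the cube. If $h$ is a contrast and the labels of $n$ observations are given, an ordering has probability $\mathcal L_n(h)(y)/n!$, where $y$ lists the labels in that order (Hoeffding, 1951).

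Deleting a random observation defines an $L^2$ contraction that preserves degrees and maps $\mathcal L_{n+1}(h)$ to $\mathcal L_n(h)$. Hence
$$\|\mathcal L_n(h)-1\|\ \text{ and }\ \Big\|\sum_k\mathcal L^{\ge2}_n(h_k)\Big\|\ \text{ are nondecreasing in }n.\tag{1}$$

Let $R(x)=n\int_0^{x/n}h$ on $[0,n]$, extended continuously by constants to $\mathbb R$. For $\nu=1,2,4,\dots$, define the local energies
$$b_\nu(x)=\nu^{-2}\int_{\mathbb R}(R(y)-R(x))^2e^{-|y-x|/\nu}\,dy,\qquad b=\sum_{\nu\le\sqrt n}b_\nu .$$
Put $\lambda(x)=\sqrt{1+|x|}$ and $\varpi(x)=\min\{\lambda(x),\lambda(n-x)\}$. Partition $[0,n]$ into intervals $W$, called *windows*, with $|W|\asymp\varpi(x)$ for $x\in W$. Let $\mathsf Wf$ replace $f$ by its average on each window.

**Lemma A.1.** *There is an absolute $C$ such that the following holds for $n\ge C$. Suppose $h_1,\dots,h_d:[0,1]\to[-1,1]$ satisfy $(R_k(y)-R_k(x))^2\le\sigma^2|y-x|$, where $\sigma^2\sqrt n(\log n)^C\le1$. Then*

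*(a) $\|\mathcal L_n(h_k)-1\|^2\lessapprox\sigma^2\sqrt n$ for every $k$;*

*(b) $\big\|d^{-1}\sum_k\mathcal L_n^{\ge2}(h_k)\big\|^2\lessapprox\int_0^n(\mathsf W\bar b)^2$.*

**Proof of Lemma A.1.** We write the likelihood in terms of iterated integrals, as in rough path theory (Lyons, 1998), and estimate products in the spirit of Young (1936). The index $k$ is dropped until Step 5. Note that $b\lesssim\sigma^2\log n$.

*Step 1: a differential equation.* Work in the $\ell^2$ space on finite words in $\{0,1\}$. Let $\Omega$ be the empty word, let $A_0,A_1$ append a letter, and put $B=1-A_0$. For a word $w$ of length $|w|=t$, define
$$\psi(x)(w)=e^{-x}\int_{0<s_1<\dots<s_t<x}\ \prod_{i:w_i=1}R'(s_i)\,ds .$$
Then $\psi(0)=\Omega$ and $\psi'=-B\psi+R'A_1\psi$. Let $\psi_1$ and $\psi_2$ be the parts of $\psi$ on words with at least one and at least two 1's. With $p_j(r)=e^{-r}r^j/j!$, put
$$\mathcal Sv(x)=\int_0^xe^{-(x-s)B}v(s)\,ds=\sum_jA_0^j\int_0^xp_j(x-s)v(s)\,ds.$$
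Then $\psi=e^{-xB}\Omega+\psi_1$, $\psi_1=\mathcal S(R'A_1\psi)$ and $\psi_2=\mathcal S(R'A_1\psi_1)$.

We use the norms
$$|u|_x^2=\lambda(x)\sum_w\Big(1+\frac{\big||w|-x\big|}{\lambda(x)}\Big)^2u(w)^2 .$$
The norms at $x$ and $y$ are equivalent when $|x-y|\lesssim\lambda(x)$.

The length-$t$ part of $\psi(n)$ is $p_t(n)$ times the coefficient vector of $\mathcal L_t(h)$. Also $\lambda(n)\sum_{t\ge n}p_t(n)^2\gtrsim1$. By (1), it therefore suffices to bound $|\psi_1(n)|_n^2$ for (a) and $|\bar\psi_2(n)|_n^2$ for (b).

Call $u$ *$(\alpha,\omega)$-regular* if, for $x,y\in[0,n]$ with $0\le x-y\le\lambda(x)$,
$$|u(x)|_x^2\le\alpha(x),\qquad|Bu(x)|_x^2\le\omega(x),\qquad|u(x)-u(y)|_x^2\le(1+x-y)\big(\omega(x)+\omega(y)\big).$$
The Poisson weights satisfy
$$|p_j^{(i)}(r)|\lesssim\lambda(r)^{-1-i}e^{-|j-r|/\lambda(r)},\qquad i=0,1,2.\tag{2}$$
This follows from Cauchy's formula for $(z-1)^ie^{r(z-1)}$ on the circles $|z|=e^{\pm1/\lambda(r)}$. In particular, $e^{-xB}\Omega$ is $(C',C'/\lambda)$-regular for an absolute $C'$.

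Let $M_0\ge1$ be the least number for which $\psi$ is $(M_0,M_0/\lambda)$-regular. It is finite because $|R'|\le1$.

Let $\Pi$ project onto the words that do not end in 1. Let $\rho$ be the part of $\psi$ on words ending in 11. For $u\in\{\psi,\psi_1\}$, the differential equation gives
$$(\Pi u)'=-\Pi Bu,\qquad R'A_1u=R'A_1\Pi u+\rho'+\rho .\tag{3}$$
Variation of constants gives
$$\psi(x)=e^{-x}e^{(R(x)-R(0))A_1}\Omega+\int_0^xe^{-(x-s)}e^{(R(x)-R(s))A_1}A_0\psi(s)\,ds,$$
and $\rho(x)$ consists of the terms containing $A_1^j$ with $j\ge2$. The map $A_1^jA_0$ has norm $\lesssim(1+j)(1+x-s)^2$ from $|\cdot|_s$ to $|\cdot|_x$. Moreover $|R(x)-R(s)|\le(1+x-s)/4$. Therefore
$$|\rho(x)|_x\lesssim\sqrt{M_0}\,\beta(x),\qquad\beta(x):=\int_{-\infty}^xe^{-(x-s)/2}(R(x)-R(s))^2ds\lesssim b(x).\tag{4}$$
Since $R$ is constant outside $[0,n]$, we have $b_4(s)\gtrsim e^{-|z-s|/4}(R(z)-R(s))^2$ for $z\in\{0,n\}$. Hence
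$$\beta(n)\lesssim\int_0^ne^{-(n-s)/4}b(s)\,ds.\tag{5}$$

*Step 2: smoothing.* For each $\ell=1,2,4,\dots$, cover $[0,n]$ by boundedly overlapping intervals $I$ with
$$\min\{\ell,\lambda(s)\}\lesssim|I|\le\min\{\ell,\lambda(s)\}\quad\text{for }s\in I.$$
Take a subordinate partition of unity $\chi_I$ with $|\chi_I'|\lesssim1/|I|$, and points $s_I\in I\cap[0,n]$. Call $I$ *active* for $(x,\ell)$ if it contains some $s\in[0,x]$ with $\ell/4\le\lambda(x-s)\le4\ell$. A *test function* on $I$ is a Lipschitz $\varphi$ supported in $I$ with $|\varphi|+|I||\varphi'|\le1$.

For $v$ supported on words ending in 1, put
$$c_I(x)=\sup_\varphi\Big|\int_0^x\varphi v\Big|_{s_I}^2,\qquad S_\ell(x)=\sum_{I\text{ active}}\frac{c_I(x)}{|I|}.$$
We claim that
$$\mathcal Sv\text{ is }(\alpha,\omega)\text{-regular with }\quad\alpha\lessapprox\sum_\ell S_\ell,\quad\omega\lessapprox\sum_\ell S_\ell/\ell.\tag{6}$$

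Write $1=\sum_\ell\theta_\ell(r)$ for $r\ge0$, where $\theta_\ell$ is supported in $\{\ell/2\le\lambda\le2\ell\}$ and $|\theta_\ell^{(i)}|\lesssim\ell^{-2i}$. This splits $\mathcal Sv$ into $O(\log n)$ pieces $u_\ell$, with kernels $a_j(s)=(\theta_\ell p_j)(x-s)$. By (2),
$$|a_j(s)|+\ell|a_j'(s)|\lesssim\ell^{-1}(1+|j-x+s|/\ell)^{-4}.\tag{7}$$

Fix $\ell$. Let $V_{jI}=\int_0^x\chi_Ia_jv$, and let $V_{jIt}$ be its length-$t$ part. Put
$$g=1+\frac{|j-x+s_I|}\ell,\qquad f=1+\frac{|t-s_I|}{\lambda(s_I)},\qquad q=g\min\Big\{f,\frac\ell{|I|}\Big\}.$$
Then $|V_{jI}|_{s_I}^2\lesssim\ell^{-2}g^{-8}c_I(x)$. We need two facts about $q$.

First, $\sum_Iq^{-2}\lesssim1$ for all $j,t$. Indeed, $q^{-2}\le g^{-2}f^{-2}+g^{-2}|I|/\ell$ and $\sum_Ig^{-2}|I|/\ell\lesssim1$. This also bounds the first term when $|I|\asymp\ell$. The remaining intervals have $|I|\asymp\lambda(s_I)$, so each unit interval contains boundedly many of their values $\lambda(s_I)$. For them use $f\ge1+|\lambda(t)-\lambda(s_I)|$.

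Second, active intervals satisfy $|I|\lambda(x)\asymp\ell\lambda(s_I)$. Hence
$$q\Big(1+\frac{|t+j-x|}{\lambda(x)}\Big)\lesssim g^2\Big(f+\frac{\ell\,|t-s_I|}{|I|\lambda(x)}\Big)\lesssim g^2f .$$

Distinct pairs $(j,t)$ contribute to distinct words. Cauchy–Schwarz in $I$, with weights $q$, now gives
$$|u_\ell(x)|_x^2\lesssim\lambda(x)\sum_{j,t,I}g^4f^2\|V_{jIt}\|^2\lesssim\sum_I\frac{\lambda(x)\,c_I(x)}{\lambda(s_I)\,\ell}\lesssim S_\ell(x).$$

The kernel of $Bu_\ell$ is $-\theta_\ell p_j'$, which satisfies (7) with an extra factor $1/\ell$. When $\ell$ exceeds a large multiple of $1+x-y$, the kernel of $u_\ell(x)-u_\ell(y)$ satisfies (7) with an extra factor $(x-y)/\ell$. For smaller $\ell$, bound $u_\ell(x)$ and $u_\ell(y)$ separately. Summing over $\ell$ proves (6).

*Step 3: products.* Let $I$ be active, and let $I^*$ be the set of points of $[0,n]$ within distance $1+|I|$ of $I$. Suppose $u\in\{\psi,\psi_1\}$ is $(\alpha,\omega)$-regular. We claim that every test function satisfies
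$$\Big|\int_0^x\varphi R'\,\Pi u\Big|_{s_I}^2\lessapprox\Big(\int_{I^*}b+b(x)\mathbf 1\{x\in I,\ x<n\}\Big)\int_{I^*}\Big(\omega+\frac\alpha{|I|}\Big).\tag{8}$$

For a Hilbert-valued function $f$ on $\mathbb R$, put
$$[f]^2=\iint\frac{\|f(s)-f(s')\|^2}{(1+|s-s'|)^2}\,ds\,ds'\asymp\int\min\{|\xi|,1\}\,\|\hat f(\xi)\|^2d\xi .$$
Plancherel's theorem gives $\|\int f'r\|\lesssim[r]\,([f]+\|f'\|_2)$ for scalar $r$. A test function satisfies $\int(\varphi(s)-\varphi(s'))^2(1+|s-s'|)^{-2}ds'\lesssim1/|I|$. Therefore
$$[\varphi f]^2\lesssim\frac1{|I|}\int_I\|f\|^2+\iint_{I\times I}\frac{\|f(s)-f(s')\|^2}{(1+|s-s'|)^2}.\tag{9}$$

Suppose first that $I\subset[0,x]$, and take $f=\varphi\Pi u$. By regularity, (3) and (9),
$$[f]^2+\|f'\|_2^2\lessapprox\int_I(\omega+\alpha/|I|).$$
Take $r=\chi(R-c)$, where $c$ is the mean of $R$ on the doubled interval $2I$, and $\chi$ is a cutoff supported in $2I$ and equal to 1 on $I$. The kernel defining $b$ is $\gtrsim(1+|s-s'|)^{-2}$ at distances $\lesssim\sqrt n$. So (9) on $2I$ gives $[r]^2\lesssim\int_{I^*}b$. Since $\int fR'=-\int f'r$, (8) follows.

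Otherwise $I$ contains $0$ or $x$, which forces $|I^*|\asymp1$. Integrate by parts against $R-c$, where $c$ is now the mean on $I^*$. We have $\int_{I^*}(R-c)^2\lesssim\int_{I^*}b$, and (3) gives
$$\sup_{I^*}|\Pi u|_{s_I}^2+\int_{I^*}|(\Pi u)'|_{s_I}^2\lesssim\int_{I^*}(\alpha+\omega).$$
At an endpoint $z$ we have $(R(z)-c)^2\lesssim b(z)$. If $z\in\{0,n\}$, the observation before (5) gives $(R(z)-c)^2\lesssim\int_{I^*}b$. This proves (8).

Since $\rho(0)=0$, integration by parts and (4) also give
$$\Big|\int_0^x\varphi(\rho'+\rho)\Big|_{s_I}\lesssim\sqrt{M_0}\Big(\int_{I^*}b+\beta(x)\mathbf 1\{x\in I\}\Big).\tag{10}$$

*Step 4: proof of (a).* Take $v=R'A_1\psi$. Both $b$ and $\int_{I^*}b$ are $\lesssim1$, so (3), (8) and (10) give
$$c_I(x)\lessapprox M_0\Big(\int_{I^*}b+b(x)\mathbf 1\{x\in I\}\Big).$$
Put $\kappa(x,s)=1/\lambda(x-s)+1/\lambda(s)$. For active $I$ and $s\in I^*$, we have $1/|I|\asymp\kappa(x,s)$ and $\ell\asymp\lambda(x-s)$. By (6), $\psi_1$ is $(\alpha_1,\omega_1)$-regular with
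$$\alpha_1(x)\lessapprox M_0\Big(b(x)+\int_0^n\kappa(x,s)b(s)\,ds\Big),\qquad\omega_1(x)\lessapprox M_0\Big(b(x)+\int_0^n\frac{\kappa(x,s)b(s)}{\lambda(x-s)}\,ds\Big).\tag{11}$$
Thus $\alpha_1$ and $\lambda\omega_1$ are both $\lessapprox M_0\sigma^2\sqrt n$. If $C$ is large enough, the identity $\psi=e^{-xB}\Omega+\psi_1$ yields $M_0\le2C'+M_0/2$. Hence $M_0\lesssim1$, and $\alpha_1(n)\lessapprox\sigma^2\sqrt n$ proves (a).

*Step 5: proof of (b).* Let $v$ be the average over $k$ of $R_k'A_1\psi_{1,k}$, and let $x=n$. Active intervals now have $|I|\asymp\varpi$ on $I^*$. By (3), (8), (10) and Cauchy–Schwarz in $k$,
$$c_I(n)\lessapprox\Big(\int_{I^*}\bar b\Big)\int_{I^*}\Big(\bar\omega_1+\frac{\bar\alpha_1}\varpi+\bar b\Big)+\bar\beta(n)^2\mathbf 1\{n\in I\}.$$
Let $b^\sharp(s)$ be the sum of the values of $\mathsf W\bar b$ over the windows within a fixed, sufficiently large number of steps from the window of $s$. Then $|I|^{-1}\int_{I^*}\bar b\lesssim b^\sharp$ on $I^*$, and $\|b^\sharp\|_2\lesssim\|\mathsf W\bar b\|_2$. By (6) and (11),
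$$|\bar\psi_2(n)|_n^2\lessapprox\int b^\sharp\bar b+\iint b^\sharp(x)\mathcal K(x,s)\bar b(s)\,ds\,dx+\bar\beta(n)^2,$$
where $\mathcal K(x,s)=\kappa(x,s)\big(1/\lambda(x-s)+1/\varpi(x)\big)$.

The first term is $\lesssim\|\mathsf W\bar b\|_2^2$ because $b^\sharp$ is constant on windows. The last term has the same bound by (5).

For the middle term, consider $s\mapsto\int_W\mathcal K(x,s)\,dx$ on a window $W'$. If $W'$ equals or adjoins $W$, this function lies between a positive constant and $O(\log n)$. Otherwise it varies by a bounded factor. We may therefore replace $\bar b$ by $\mathsf W\bar b$ at the cost of a factor $O(\log n)$.

Finally, $\mathcal K$ is the sum of $(1+|x-s|)^{-1}$ and three kernels of Hilbert–Schmidt norm $O(\log n)$. Its norm on $L^2[0,n]$ is thus $O(\log n)$, and (b) follows. ∎

**Lemma A.2.** *Let $\sigma^2=n\tau^2$, and suppose $n\ge C$ and $\sigma^2\sqrt n(\log n)^C\le1$ for a large absolute $C$. Let $h$ be a contrast whose largest family of disjoint $\tau^2$-significant intervals has size $T\ge1$. Then*

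*(a) $\|\mathcal L_n(h)\|^2\le C_2^{\,T}$ for an absolute $C_2$.*

*Moreover, there is a contrast $h^\circ$ with the following properties.*

*(b) $(R^\circ(y)-R^\circ(x))^2\lesssim\sigma^2|y-x|$.*

*(c) For $n$ observations with independent fair labels, the laws of the labels and ranks satisfy $\mathrm{KL}(P_h\|P_{h^\circ})\lesssim T\sigma^2$.*

*(d) $\|\mu(h^\circ)-\mu(h)\|^2\lesssim T\sigma^2$.*

*(e) $\int_Wb_\nu^\circ\lesssim\int_{W^+}(b_{4\nu}+e_\nu)$ for every window $W$. Here $W^+$ is its 1-neighborhood in $[0,n]$, $e_\nu\ge0$, and $\int_0^ne_\nu\lesssim T\sigma^2\nu$.*

**Proof of Lemma A.2.** Significant intervals have length at least $\tau^2$. Scan $[0,1]$ from the left, and cut as soon as the current piece contains one. This gives at most $T+1$ *cells*. By continuity, $(\int_Ih)^2\le\tau^2|I|$ for every interval $I$ inside a cell.

(a) By (1), replacing $n$ by a Poisson variable of mean $n$ costs at most a factor 2. Given the cell counts, the likelihood is a tensor product. By convexity,
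$$\|\mathcal L_n(h)\|^2\le2\prod_J\mathbb E\|\mathcal L_{P_J}(h_J)\|^2,$$
where $h_J$ is $h$ on the cell $J$ rescaled to $[0,1]$, and $P_J$ is Poisson with mean $v=n|J|$.

Always $\|\mathcal L_t\|^2\le2^t$, which bounds the factors with $v=O(1)$. For larger $v$, Lemma A.1(a) applies to $h_J$ with $t=\lceil8v\rceil$ points and constant $9\sigma^2$. By (1), the factor is then at most $2+\mathbb E\,2^{P_J}\mathbf 1\{P_J>8v\}\le2+e^{3v}2^{-8v}\le3$.

(b) Let $g$ be the average of $h$ on each cell. Then $g^2|J|\le\tau^2$ on $J$, so $\int g^2\lesssim T\tau^2$. Replace the densities $1\pm h$ by $(1\pm h)/(1\pm g)$ on cells with $|g|\le1/2$, and by 1 on the other cells. Put $c=(1-g^2)^{-1}$ on the former cells and $c=0$ on the latter.

The new densities have half-difference $h'=c(h-g)$ and average $1-gh'\in[2/3,2]$. Let $h^\circ$ be their contrast. On the scale $[0,n]$, let $\zeta$ be the primitive of their average, and $\tilde R$ that of $h'$. Then $R^\circ\circ\zeta=\tilde R$.

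The function $\tilde R$ vanishes at the cell boundaries and satisfies the Hölder bound within each cell. It therefore satisfies that bound everywhere. Since $\zeta$ is bi-Lipschitz, (b) follows. Also, $\zeta$ fixes the cell boundaries, and $|\zeta(x)-x|\lesssim n|g|\tau\sqrt{|J|}\le\sigma^2$.

(c) For one observation and its label, a cell with $|g|\le1/2$ contributes
$$\tfrac12\sum_\pm\int_J(1\pm g)\log(1\pm g)\le\int_Jg^2$$
to the divergence. Any other cell contributes at most $|J|\le4\int_Jg^2$. Now sum over the observations and pass to ranks.

(d) We have $|h'-h|\lesssim|g|$, so $\|\mu(h'-h)\|^2\le n\int(h'-h)^2\lesssim T\sigma^2$.

Next, $|R^\circ-\tilde R|\lesssim\sigma^2$, and this difference vanishes at $0$ and $n$. Let $q_t(u)=\binom{n-1}tu^t(1-u)^{n-1-t}$, so that $nq_t$ is the density of $U_{(t+1)}$. It is unimodal, and integration by parts gives
$$|\mu_{t+1}(h^\circ-h')|\lesssim\sigma^2\max q_t\lesssim\sigma^2/\varpi(t).$$
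The squares sum to $O(\sigma^4\log n)=O(\sigma^2)$.

(e) Change variables by $\zeta$ in $\int_Wb_\nu^\circ$. The exponential kernel becomes at most $e^{-|y-x|/4\nu}$. If $x$ and $y$ lie in one cell, then
$$(\tilde R(y)-\tilde R(x))^2\lesssim(R(y)-R(x))^2+g^2(y-x)^2.$$
The first term gives $b_{4\nu}$, and the second integrates to $O(\sigma^2\nu)$ per cell. If a cell boundary separates $x$ and $y$, use the bound $O(\sigma^2|y-x|)$. It integrates to $O(\sigma^2\nu)$ per boundary. ∎

The next lemma adapts the permanent argument of Han and Niles-Weed (2024).

**Lemma A.3.** *Let $1+f_1,\dots,1+f_q$ be densities on a finite probability space, with $q^{-1}\sum_k\|f_k\|^2\le1/2$. Then the average of their product over all $q!$ orderings has squared norm at most $2\exp(2q\|\bar f\|^2)$.*

**Proof of Lemma A.3.** Put $v_k=1+f_k$, and let $\xi$ be a standard complex Gaussian vector. By Wick's formula and the AM–GM inequality, the squared norm is
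$$\frac{\operatorname{Perm}(\langle v_k,v_l\rangle)}{q!}=\frac{\mathbb E\prod_k|\langle v_k,\xi\rangle|^2}{q!}\le\frac{\mathbb E\big(q^{-1}\sum_k|\langle v_k,\xi\rangle|^2\big)^q}{q!}=\sum_{j_1+j_2+\dots=q}\ \prod_i\lambda_i^{j_i}.$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $q^{-1}\sum_kv_k\otimes v_k$. We have $\lambda_1\ge1$ and $\sum_{i\ge2}\lambda_i\le1/2$. So the last sum is at most $\lambda_1^q\prod_{i\ge2}(1-\lambda_i)^{-1}\le2\lambda_1^q$.

At a unit vector $a\mathbf 1+w$ with $w\perp\mathbf 1$, the quadratic form is at most $a^2+2a\langle\bar f,w\rangle+\|w\|^2/2\le1+2\|\bar f\|^2$. This bounds $\lambda_1$. ∎

From now on, constants may depend on $\varepsilon$. Let $T_k\le\tau^{-2}$ be the largest number of disjoint $\tau^2$-significant intervals for $(D_k,H_k)$.

**Lemma A.4.** *Suppose $\Delta_N(\delta_\star)>\varepsilon$ and $N$ is large. Let $n\in[N^{1/2},N^{2/3}]$ be a power of two, and put $\sigma^2=n\tau^2$ and $\mathcal J(y)=y^2/(y+\sigma^2)$. Then*

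*(a) $\|\sum_k\mu(h_k)\|^2\lesssim dn$;*

*(b) $\int_0^n\mathcal J(\mathsf W\bar b_{4\nu})\lesssim L^2n\nu/d$ for all powers of two $\nu\le\sqrt n$;*

*(c) $\tau^2\sum_{k:T_k\ge t}T_k\lesssim1+\sqrt d\,N^{-4t}$ for all $t\ge1$;*

*(d) if $\log d\le8N/L$, then for each $k$ the discretizations of $F_k$ and $G_k$ to $\lfloor N^{2/3}\rfloor$ equal bins are at total variation distance at most $1-\varepsilon+o(1)$.*

**Proof of Lemma A.4.** There are $O(N/L^2)$ scores, and the hinge loss dominates the error. By the Vapnik–Chervonenkis inequality for half-spaces, $\Delta_N(\delta_\star)$ is at most $o(1)$ plus the expected hinge loss of any affine combination with nonrandom coefficients.

Such a combination of the scores $\Phi,\Psi,\Theta$ has the form $\sum_ks_k(Z_k)$, with independent terms given the class of $\mathbf Z$. Put
$$\Gamma=\sum_k\mathbb E\int s_k\,dD_k,\qquad V=\sum_k\mathbb E\int s_k^2\,dH_k .$$
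The two class means differ by $2\Gamma$, and the two variances average to at most $V$. After centering and dividing by $\Gamma$, the expected hinge loss is at most $\sqrt V/|\Gamma|$. Hence
$$\Gamma^2\lesssim V.\tag{12}$$

(a) Give $\Phi_{n,t}$ the coefficient $\bar\mu_{t+1}$. Then $\Gamma=V=d\|\bar\mu\|^2/n$, and (12) applies.

(b) Take $K=n/(8\nu)$, and define $y_t$ by
$$\frac d{n^2}\,y_t=\sum_k\mathbb E\sum_{\xi\in\mathcal C_{Kk}}\mathbf 1\{r_{nk}(\xi)=t\}\sum_{I\sim\xi}D_k(I)^2 .$$
Cut points have intensity $K$, and one at $u$ has rank $t$ with probability $q_t(u)$. Its next neighbor on the right has density at least $\frac K2e^{-2K(v-u)}$ at $v$. It has no such neighbor with probability at least $e^{-2K(1-u)}$. The same bounds hold on the left. Hence
$$y_t\gtrsim\int_0^nq_t(x/n)\,\bar b_{4\nu}(x)\,dx.\tag{13}$$

Give $\Psi_{n,K,t}$ the coefficient $c_t=y_t/(y_t+\sigma^2)$, so that $\Gamma=dn^{-2}\sum_t\mathcal J(y_t)$. To bound $V$, note that each point lies in at most two of the intervals, counted with multiplicity. Also
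$$\mathbb E\,D_k^{(5)}(I)^2\le D_k(I)^2+|I|/M,\qquad|I|D_k(I)^2\le\frac{L^2}KD_k(I)^2+\mathbf 1\{K|I|>L^2\}.$$
Each coordinate has on average $K/n$ cut points of rank $t$, and $K|I|$ has an exponential tail given $\xi$. Since $n/N\le\sigma^2$,
$$V\lesssim\frac{L^2}K\sum_tc_t^2\Big(\frac d{n^2}y_t+\frac d{nN}\Big)\le\frac{L^2}K\,\Gamma .$$
By (12), $\sum_t\mathcal J(y_t)\lesssim L^2n\nu/d$.

For $x\in W$, Chebyshev's inequality puts half the mass of $t\mapsto q_t(x/n)$ within $O(|W|)$ of $W$. By (13), the average of $y_t$ over this range is $\gtrsim\mathsf W\bar b_{4\nu}$ on $W$. These ranges overlap boundedly. The function $\mathcal J$ is increasing and convex, with $\mathcal J(2y)\le4\mathcal J(y)$. Jensen's inequality now gives (b).

(c) Fix a coordinate and a part $j$. Bernstein's inequality on a grid of mesh $1/N$ shows that, with probability at least $1-N^{-10}$, all intervals satisfy
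$$|D_k^{(j)}(I)-D_k(I)|+\big|H_k^{(j)}(I)-|I|\big|\lesssim\sqrt{L|I|/N}+L/N .$$
The same holds if the two sample sizes are independent Poisson variables of mean $M$, with counts still divided by $M$. On this *good event*, for $\theta\ge\tau^2/8$, an interval that is $\theta$-significant for the true or the empirical pair is $\theta/2$-significant for the other. It also has $H_k^{(j)}(I)\asymp|I|$.

Let $\pi_k=\mathbb P(\hat T_k\ge t)$. Then $\pi_k\ge1/2$ when $T_k\ge t$.

Call $k$ *quiet* if $(D_k,H_k)$ has no $\tau^2/4$-significant interval. For quiet $k$ and Poisson sample sizes, $\mathbb P(\hat T_k\ge1)\le N^{-10}$. Scan from the left and restart after each significant interval. The strong Markov property gives $\mathbb P(\hat T_k\ge t)\le N^{-10t}$. Conditioning both sample sizes to equal $M$ costs a factor $O(N)$. So $\pi_k\le N^{-8t}$ for quiet $k$.

The inner sum in $\Theta_t$ is independent of $\hat T_k$. Its expected integral against $D_k$ is
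$$\gamma_k=\mathbb E\sum_{I\in\mathcal I_k}D_k(I)^2/H_k^{(4)}(I)\ge0 .$$
The good event for part 4 shows that $\gamma_k\gtrsim\tau^2\max\{1,T_k\}$ unless $k$ is quiet. That event contributes $O(\gamma_k)$ to the second moment of the inner sum. Its complement contributes at most $N^{-8}$, because the sum is bounded by $N$.

Thus $\Theta_t$ has $\Gamma=\sum_k\pi_k\gamma_k$ and $V\lesssim\Gamma+dN^{-8t}$. Now (12) gives (c).

(d) The hinge loss of $\Lambda$ is twice its error, so its expected error is at least $\varepsilon/2-o(1)$. Since $N^{2/3}L+\log d=o(N)$, the empirical errors of all the rules competing with $\Lambda$ converge uniformly. Each of them therefore has error at least $\varepsilon/2-o(1)$. Apply this to the best rule that is constant on the bins. ∎

**Proof of Theorem 3.1.** Suppose the assertion fails for some $\varepsilon\in(0,1)$. Then there is a sequence of problems with $N\to\infty$, $\Delta_m^*\to0$ and $\Delta_N(\delta_\star)>\varepsilon$.

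Let $n$ be the largest power of two not exceeding $N^{2/3}L^{1-C_0}$. Since $\Delta_m^*$ is nonincreasing in $m$, we may take $m=n/8$. With $\sigma^2=n\tau^2$,
$$\sigma^2\sqrt n\le L^{2-3(C_0-1)/2}.$$
Fix $C_0$ so that this quantity tends to zero even after multiplication by $L^2$ and by the logarithmic factors in Lemmas A.1 and A.2. Passing to a subsequence, either $d$ is bounded or $d\to\infty$. In Steps 1–3 we assume $d\to\infty$.

*Step 1: the pooled likelihood.* Let $t_*$ be the least integer $t\ge1$ with $d\le N^{8t}$. Call $k$ *strong* if $T_k\ge t_*$, and *intermediate* if $1\le T_k<t_*$. By Lemma A.4(c),
$$\tau^2\sum_{\text{strong}}T_k\lesssim1,\qquad\#\{k:T_k=t\}\lesssim\sqrt d\,N^{-3t}\quad(1\le t<t_*).\tag{14}$$
For strong $k$, take $h_k^\circ$ from Lemma A.2. For all other $k$, put $h_k^\circ=h_k$. Let $f_k=\mathcal L_n(h_k^\circ)-1$. We show that
$$\sum_k\|f_k\|^2=o(d),\qquad\Big\|\sum_kf_k\Big\|^2\lesssim dn.\tag{15}$$

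By (14) and Lemma A.2(a), the intermediate coordinates contribute $o(\sqrt d)$ to both $\sum\|f_k\|$ and $\sum\|f_k\|^2$. Let $\mathcal A$ be the set of the other coordinates. Their contrasts $h_k^\circ$ satisfy the hypothesis of Lemma A.1, with a constant multiple of $\sigma^2$. Hence $\max_{\mathcal A}\|f_k\|=o(1)$, which proves the first claim.

For the linear parts, Lemmas A.4(a) and A.2(d), Cauchy–Schwarz and (14) give
$$\Big\|\sum_{\mathcal A}\mu(h_k^\circ)\Big\|\lesssim\sqrt{dn}+o(\sqrt d)+\sigma\sum_{\text{strong}}\sqrt{T_k}\lesssim\sqrt{dn}.$$

For the higher parts, put $\bar b_\nu^\circ=d^{-1}\sum_{\mathcal A}b^\circ_{\nu,k}$, which is $\lesssim\sigma^2$. We have $y^2\lesssim\sigma^2\mathcal J(y)$ for $0\le y\lesssim\sigma^2$, and $\mathcal J(y+z)\le\mathcal J(y)+z$ for $y,z\ge0$. Lemmas A.2(e) and A.4(b) therefore give
$$\int_0^n(\mathsf W\bar b_\nu^\circ)^2\lesssim\sigma^2\Big(\frac{L^2n\nu}d+\frac{\sigma^2\nu}d\sum_{\text{strong}}T_k\Big)\lesssim\frac{L^2\sigma^2n\nu}d .$$
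Sum the square roots over $\nu\le\sqrt n$, and apply Lemma A.1(b) with zero contrasts outside $\mathcal A$. This gives
$$\Big\|\sum_{\mathcal A}\mathcal L_n^{\ge2}(h_k^\circ)\Big\|^2\lesssim dn\cdot\sigma^2\sqrt n\,L^{O(1)}=o(dn),$$
and proves (15).

*Step 2: grouping.* Fix a large integer $Q$. Call a strong coordinate *heavy* if $\tau^2T_k>Q^{-3}$. By (14) there are $O(Q^3)$ heavy coordinates, and removing them changes $\sum f_k$ by $o(1)$ in norm.

Assign the remaining coordinates independently and uniformly to $Q$ groups. In a given group, the sum of $\tau^2T_k$ over strong coordinates has mean $O(1/Q)$ and variance $O(Q^{-4})$. By (15), the vector $\sum f_k$ over the group has total variance $o(d)$. Chebyshev's inequality then gives a partition in which every group $\mathcal G$ satisfies $|\mathcal G|\ge d/(2Q)$ and
$$\sigma^2\sum_{\text{strong }k\in\mathcal G}T_k\lesssim\frac nQ,\qquad\frac1{|\mathcal G|}\Big\|\sum_{\mathcal G}f_k\Big\|^2\lesssim\frac nQ,\qquad\frac1{|\mathcal G|}\sum_{\mathcal G}\|f_k\|^2=o(1).\tag{16}$$
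The implied constants do not depend on $Q$.

*Step 3: the information in a group.* Take $n$ observations with independent fair labels $y$. Let $\mathcal R$ be the list of their rank vectors in the coordinates of $\mathcal G$, in uniformly random order. Given $y$, let $P$ and $P^\circ$ be the laws of $\mathcal R$ under $(h_k)$ and $(h_k^\circ)$, and let $P_0$ be the uniform law. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(P\|P_0)\le2\,\mathrm{KL}(P\|P^\circ)+\log\mathbb E_{P_0}(dP^\circ/dP_0)^2 .$$
By Lemma A.2(c) and (16), the first term on the right has mean $O(n/Q)$.

Let $n_+$ be the number of positive labels. Under $P_0$, the labels read in rank order are independent across coordinates. They are uniform on the slice of the cube with $n_+$ positive entries. Each $1+f_k$ is a density on this slice, and squared slice norms average over $n_+$ to squared cube norms.

By (16), Lemma A.3 thus applies outside a set of values of $n_+$ of probability $o(1)$. It bounds the mean contribution of the second term by $O(n/Q)$. On the exceptional set, the conditional mutual information is at most $n\log2$. Hence
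$$I(y;\mathcal R)\le\log(n+1)+I(y;\mathcal R\mid n_+)\lesssim n/Q+o(n).$$

The chain rule and exchangeability give
$$I(y;\mathcal R)\ge\tfrac n2\,I(y_n;\mathcal R,y_1,\dots,y_{n/2}).$$
With probability $1-o(1)$, the first $n/2$ observations include $m$ from each class. Use these as the training sample, and observation $n$ as the test point. For large $Q$, Pinsker's inequality shows that the shuffled training and test ranks in $\mathcal G$ have total variation distance at most $1/2$ between the two test classes.

*Step 4: single coordinates and conclusion.* If a heavy coordinate exists, then $t_*\le\tau^{-2}$, and so $\log d\le8N/L$. This also holds when $d$ is bounded. In either case Lemma A.4(d) applies.

The ranks in one coordinate are determined by the training values and the bin of $Z_k$, unless that bin contains a training point. The exception has probability $O(m/N^{2/3})=o(1)$. So the ranks in one coordinate have total variation distance at most $1-\varepsilon/2$ between the two test classes.

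A symmetric rank classifier can be computed from the shuffled groups and the heavy coordinates. These are independent given the test class. Coupling them independently gives
$$\Delta_m^*\ge2^{-Q-1}(\varepsilon/2)^{O(Q^3)}.$$
If $d$ is bounded, treat every coordinate singly to get $\Delta^*_m\ge\frac12(\varepsilon/2)^d$. Both bounds contradict $\Delta_m^*\to0$. ∎

**Proof of Theorem 3.2.** Put $a=(\log m)/\sqrt m$ and $K=\lfloor\sqrt m/\log m\rfloor$. Divide $[0,1]$ into $K$ equal blocks. Let $\chi_j$ equal $+1$ on the left half of block $j$, $-1$ on its right half, and 0 elsewhere. With independent fair signs $\epsilon_{kj}$, let $s_k=\sum_j\epsilon_{kj}\chi_j$. Take $h_k=as_k$ for $k\le m$, and $h_k=0$ for $m<k\le d$.

*Every classifier fails.* The training likelihood factorizes over $(k,j)$, so the signs are independent given the data. Let $e_{kj}$ be their posterior means. By Pinsker's inequality,
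$$\mathbb Ee_{kj}^2\le2I(\epsilon_{kj};\text{data})\lesssim Na^2/K.$$
Given the data, the test point has density $\prod_{k\le m}\big(1\pm a\sum_je_{kj}\chi_j(z_k)\big)$ in the two classes. The expected Kullback–Leibler divergence between these densities is
$$\lesssim ma^2\cdot\frac{Na^2}K\asymp\frac{N\log^5m}{m^{3/2}}\to0 .$$
So every classifier has error $1/2-o(1)$ on average over the signs.

By Hoeffding's inequality, with probability $1-o(1)$ we have $|\langle s_k,s_l\rangle|\le1/4$ for all $k\ne l$. Fix signs with this property for which the given classifier has error at least $1/2-o(1)$.

*The oracle succeeds.* Draw $m$ fair labels, and for each take an unused training observation from that class. In coordinate $k$ these observations are independent and uniform. Given their values $U$, the labels are independent with means $h_k(U)$. Let $y_{k,i}$ be the label of the $i$th smallest, and put
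$$C_{kl}=\frac1m\sum_iy_{k,i}\,s_l(i/m),\qquad k\le d,\ l\le m .$$

With probability $1-o(1)$, in every coordinate the $i$th order statistic is within $O(\sqrt{(\log m)/m})=o(1/K)$ of $i/m$, for all $i$. The conditional mean of $C_{kl}$ is then $\langle h_k,s_l\rangle+o(a)$. A deviation of $a/8$ has probability at most $2e^{-(\log m)^2/128}$. Hence, with probability $1-o(1)$, we have $C_{kl}>a/2$ exactly when $k=l$.

Let $r_k(z)$ count the retained observations below $z$ in coordinate $k$. Classify by the sign of
$$\sum_{k,l}\mathbf 1\{C_{kl}>a/2\}\,s_l\big(r_k(Z_k)/m\big).$$
This is a symmetric rank classifier. With probability $1-o(1)$, its score equals $\sum_{k\le m}\hat s_k(Z_k)$, where $\hat s_k=s_k(r_k/m)$.

Given the training data, these terms are independent and bounded by 1. Their means are $\int\hat s_k\pm a\langle\hat s_k,s_k\rangle$. The bound on the order statistics gives $\langle\hat s_k,s_k\rangle=1-o(1)$. The integral $\int\hat s_k$ is a signed sum of uniform spacings, with mean $O(K/m)$ and variance $O(1/m)$. So $\mathbb E|\int\hat s_k|=o(a)$.

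The sum therefore has conditional mean $\pm(1+o_{\mathbb P}(1))\sqrt m\log m$ and conditional variance at most $m$. Hence $\Delta_m^*\to0$. ∎

**Proof of Theorem 2.1.** A symmetric rank classifier has the same error on all copies, which gives one inequality.

For the other we follow the idea of Moran et al. (1985). The product Ramsey theorem (Graham et al., 1990) states that, for any finite coloring of $\binom{\mathbb N}r^d$ and any $J$, there are sets $E_1,\dots,E_d$ of size $J$ such that $\prod_k\binom{E_k}r$ is monochromatic.

Let $p(x)$ be the probability that a given classifier outputs class 1 on the $r\times d$ data array $x$, where $r=2m+1$. For an integer array $a$, let $\bar p(a)$ be the average of $p$ over the unit cube with corner $a$. Fix $\epsilon>0$. Color a $d$-tuple of $r$-sets by the values of $\bar p$, rounded to multiples of $\epsilon$, on all arrays obtained by ordering each set. We obtain sets $E_k$ and a rank rule $p'$ such that $|\bar p-p'|\le\epsilon$ whenever each column $k$ consists of distinct elements of $E_k$.

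For any ordering of the contrasts, form a copy as follows. In coordinate $k$, map the $j$th of $J$ equal bins of $[0,1]$ affinely onto the unit interval that starts at the $j$th element of $E_k$. Let $J\to\infty$ with $m$ and $d$ fixed. Replacing each contrast by its bin averages changes the law of the data by $o(1)$ in total variation. Two observations share a bin in some coordinate with probability $o(1)$.

So for every ordering, the error of $p'$ exceeds the worst-case error of $p$ by at most $\epsilon+o(1)$. Averaging $p'$ over permutations of the coordinates gives a symmetric rank classifier with the same bound. Now let $J\to\infty$ and $\epsilon\to0$. ∎
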